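\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tikz}

\newcommand{\probname}[1]{\textnormal{\textsc{#1}}}
\newcommand{\gm}{\probname{Gerrymandering}}
\newcommand{\uwgm}{\probname{Unit Weight Gerrymandering}}
\newcommand{\ds}{\probname{Dominating Set}}
\newcommand{\scov}{\probname{Set Cover}}

\newcommand{\problembox}[3]{%
  \begin{center}
  \fbox{\parbox{0.94\linewidth}{\probname{#1}\\[0.6ex]
  \textbf{Input:} #2\\[0.4ex]
  \textbf{Problem:} #3}}
  \end{center}}

\definecolor{skyblue}{RGB}{86,180,233}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Simpler Proof that Gerrymandering on Trees\\ is W[2]-Hard in the Number of Districts}
\author{Claude}
\date{Autonomous unpublished manuscript}

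\begin{document}

\maketitle

\begin{abstract}
Whoever draws the districts of an election can often decide its outcome.
The graph problem \gm{} asks whether the voters can be split into $k$ connected districts so that a preferred candidate carries more districts than any rival; the number of candidates is part of the input.
Fraser, Lavallee, and Sullivan proved that the problem is W[2]-hard with respect to $k$, even on trees of depth two with unit weights.
We give a simpler proof of this theorem by a direct reduction from \ds{}.
The reduction needs no preprocessing and no auxiliary candidates, and its soundness rests on one fact: an undominated vertex would tie the preferred candidate in every district but one.
We also streamline their proof that the unit weight problem is W[2]-hard on subdivided stars with $\ell$ leaves with respect to $k+\ell$.
\end{abstract}

\section{Introduction}

When seats are awarded district by district, the same votes can produce very different results under different maps.
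Choosing the map to benefit one side is called \emph{gerrymandering}.
Cohen-Zemach et al.~\cite{cohen2018} modeled this choice on a graph of voters, in which every district must be connected.
We consider the resulting decision problem \gm{}, as formulated by Ito et al.~\cite{ito2021}.

Much of the work on this problem concerns trees.
In 2019, Ito et al.\ showed that it is strongly NP-complete on trees of diameter four, but solvable in polynomial time on stars, and on all trees when the number of districts $k$ is fixed~\cite{ito2021}.
In 2021, Bentert et al.\ established NP-hardness on paths with unit weights and gave a polynomial time algorithm for trees of diameter three~\cite{bentert2023}.
In the same year, Gupta et al.\ found an algorithm for paths (with a tie-breaking rule) which is fixed parameter tractable in $k$, and asked whether trees admit one too~\cite{gupta2021}.

Fraser, Lavallee, and Sullivan~\cite{fraser2023} showed that they do not, unless $\mathrm{FPT}=\mathrm{W}[2]$.
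Their main theorem states that \uwgm{} is W[2]-hard with respect to $k$ on trees of depth two.
Their proof, the only earlier one we know, starts from \scov{} and first pads the instance until all elements have the same frequency.
Besides the preferred candidate $p$ and one candidate per element, it uses one candidate per set and an adversary.
The adversary forces $p$ to win the district containing the root, and a cover is then extracted from that win.

In this paper, we prove the same theorem without the padding step, the set candidates, the adversary, or the forcing argument (Theorem~\ref{thm:depth}).
We reduce from \ds{}, and the only rivals of $p$ are the vertices of the input graph.
Each vertex contributes one star for its closed neighborhood and one for the complement, so the vote totals are balanced automatically.
We never have to determine which districts $p$ wins: a vertex left undominated would tie $p$ in all districts but one.
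Splitting the vertices in the same way also trims the second reduction of~\cite{fraser2023}, which proves W[2]-hardness with respect to $k+\ell$ on subdivided stars with $\ell$ leaves (Theorem~\ref{thm:leaves}).
There we keep the original design, and the savings are smaller.
We do not revisit the algorithm in~\cite{fraser2023}.

Two ideas in our main reduction come from~\cite{fraser2023}: detaching stars so that every rival loses a vote at the root, and using a doubled vote to give each detached star its own winner.
Pairing a neighborhood with its complement to level the scores is a familiar device in the study of election control; see, for example, Erd\'elyi and Fellows~\cite{erdelyi2010}.
The only result we use without proof is the W[2]-hardness of \ds{}.

\section{Preliminaries}

Let $G$ be a simple undirected graph in which each vertex $x$ casts one vote for a candidate $\chi(x)$ from a set $C$.
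Our terminology follows~\cite{fraser2023}.

\begin{definition}
A \textbf{district-partition} of $G$ divides its vertices into nonempty sets, called \textbf{districts}, each inducing a connected subgraph.
A candidate \textbf{leads} a district if nobody has more votes there, and \textbf{wins} the district if it is the only leader.
A district-partition is \textbf{satisfying} if the preferred candidate $p$ wins more districts than any one rival leads.
\end{definition}

\problembox{Unit Weight Gerrymandering}
{A graph $G$, candidates $C$, votes $\chi\colon V(G)\to C$, a preferred candidate $p\in C$, and an integer $k$.}
{Does $G$ have a satisfying district-partition with exactly $k$ districts?}

In \gm{}, the votes may also carry weights, so both hardness results below apply to that problem as well.
When $G$ is a rooted tree, the \emph{root district} is the one containing the root, and the \emph{depth} of $G$ is the largest distance from the root to a vertex.
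A \emph{subdivided star} is a tree with at most one vertex of degree greater than two.

Either $p$ wins every district or some rival leads one, which gives the following.

\begin{observation}\label{obs:two}
In a satisfying district-partition with $k\ge2$ districts, $p$ wins at least two districts.
\end{observation}

For a vertex $v$ of a graph $H$, let $N[v]$ consist of $v$ and its neighbors.
We say that $v$ \emph{dominates} the members of $N[v]$.

\problembox{Dominating Set}
{A graph $H=(V,E)$ with $n$ vertices and an integer $t$.}
{Is there a set $X\subseteq V$ with $|X|\le t$ and $\bigcup_{v\in X}N[v]=V$?}

\ds{} is W[2]-complete with respect to $t$~\cite{downey1995}.
To show that another problem is W[2]-hard, it therefore suffices to turn $(H,t)$, in polynomial time, into an equivalent instance whose parameter is bounded by a computable function of $t$ (see~\cite[Chapter~13]{cygan2015}).
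Instances outside the range $1\le t\le n$ are trivial, and we ignore them.
Within this range, a solution can always be enlarged to have exactly $t$ vertices.
From here on, $V$ denotes the vertex set of $H$.

\section{W[2]-Hardness in Trees of Depth Two}

In this section, we prove the main theorem.
We begin with the construction, which is illustrated in Figure~\ref{fig:depth}.

\begin{definition}\label{def:depth}
Given an instance $(H,t)$ of \ds{}, set $C=V\cup\{p\}$ and $k=t+2$.
The root $r$ of the tree $G$ has a child $z$ and, for each $v\in V$, two children $a_v$ and $b_v$.
Each $a_v$ votes for $v$, while $r$, $z$, and all $b_v$ vote for $p$.
For each pair $(v,u)\in V\times V$, add a leaf voting for $u$, and attach it to $a_v$ if $u\in N[v]$ and to $b_v$ otherwise.
\end{definition}

Every $u\in V$ receives $n+1$ votes, from $a_u$ and $n$ leaves, and $p$ receives $n+2$.
Thus, \emph{once one voter for $p$ is set aside, every candidate has exactly $n+1$ votes}.

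\begin{figure}[t]
\centering
\begin{tikzpicture}[
  voter/.style={circle, draw, thick, minimum size=6mm, inner sep=0pt},
  pref/.style={voter, fill=skyblue}]
  \node[pref, label=above:$r$] (r) at (4.9,1.6) {$p$};
  \node[pref, label=left:$z$] (z) at (0,0) {$p$};
  \node[voter, label=left:$a_1$] (a1) at (1.7,0) {$1$};
  \node[pref, label=left:$b_1$] (b1) at (3.5,0) {$p$};
  \node[voter, label=right:$a_2$] (a2) at (4.9,0) {$2$};
  \node[pref, label=right:$b_2$] (b2) at (6.4,0) {$p$};
  \node[voter, label=right:$a_3$] (a3) at (7.9,0) {$3$};
  \node[pref, label=right:$b_3$] (b3) at (9.8,0) {$p$};
  \foreach \c in {z,a1,b1,a2,b2,a3,b3} {\draw[thick] (r) -- (\c);}
  \foreach \c/\x/\u in {a1/1.3/1, a1/2.1/2, b1/3.5/3, a2/4.5/1, a2/5.3/2,
                        b2/6.4/3, a3/7.9/3, b3/9.4/1, b3/10.2/2} {
    \node[voter] (leaf) at (\x,-1.1) {$\u$};
    \draw[thick] (\c) -- (leaf);
  }
  \draw[dashed, thick, rounded corners] (-0.8,-0.45) rectangle (0.45,0.45);
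  \draw[dashed, thick, rounded corners] (0.8,-1.55) rectangle (2.55,0.45);
  \draw[dashed, thick, rounded corners] (7.45,-1.55) rectangle (8.8,0.45);
\end{tikzpicture}
\caption{
The tree of Definition~\ref{def:depth} when $H$ has vertices $1,2,3$ and the single edge $\{1,2\}$.
Each vertex shows its vote.
The dashed districts arise from the dominating set $\{1,3\}$.
The remaining vertices form the root district, where $p$ has four votes and no rival has more than three.}
\label{fig:depth}
\end{figure}

\begin{theorem}[{\cite[Theorem~3.4]{fraser2023}}]\label{thm:depth}
Parameterized by the number of districts $k$, \uwgm{} is W[2]-hard on trees of depth two.
\end{theorem}

\begin{proof}
Definition~\ref{def:depth} produces a tree of depth two in polynomial time, with $k=t+2$.
We show that the two instances are equivalent.

First, let $X$ be a dominating set of size $t$.
Cut the edge $rz$ and the edges $ra_v$ for $v\in X$, leaving $k$ districts.
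Each $v\in X$ wins the district of $a_v$, by two votes to at most one.
Candidate $p$ wins $\{z\}$.
It also wins the root district, where it keeps $n+1$ votes while every rival, being dominated, has lost a vote.
So $p$ wins two districts and each rival leads at most one.

Conversely, take a satisfying district-partition with $k$ districts.
By Observation~\ref{obs:two}, $p$ wins a non-root district $Z$; choose $Z=\{z\}$ if $\{z\}$ is a district.
A non-root district contains at most one voter for $p$, so $Z$ consists of such a voter alone.
Label the other $t$ non-root districts as follows.
A district containing $a_v$ or $b_v$ gets the label $v$.
Any other is a single leaf at depth two, and its label is the candidate it votes for.

Suppose that no label dominates some $u\in V$.
Then $u$ is not a label, so every leaf voting for $u$ shares a district with its parent.
Consider a district with label $v$, and recall that $u\notin N[v]$.
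If the district contains $b_v$, then $u$ and $p$ have one vote each in it.
If not, all of its votes go to $N[v]$, so $u$ and $p$ have none.
Hence $u$ ties $p$ in every labeled district.
Their totals outside $Z$ are equal, so they also tie in the root district.
Then $p$ wins only $Z$, contradicting Observation~\ref{obs:two}.
The labels therefore form a dominating set of size at most $t$.
\end{proof}

\section{W[2]-Hardness in Trees with Few Leaves}

In this section, we lay out $N[v]$ and its complement along paths instead of stars.
The design is that of~\cite[Section~4]{fraser2023}: two adjacent voters for $p$ force an ally $q$ to win the root district, the order of the votes on $t$ branches encodes the available choices, and each of these branches ends in voters for a candidate of its own.
Our change is to keep $q$ level with the candidates in $V$ overall.
A single block next to the root then replaces both the branch of extra votes for $q$ and the $t$ offset blocks used there.

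We write a path as the word formed by its votes.
Fix an order $v_1,\dots,v_n$ of $V$.
Within a word, a subset of $V$ stands for its members in this order.

\begin{definition}\label{def:leaves}
Given an instance $(H,t)$ of \ds{}, set $C=V\cup\{p,q,y_1,\dots,y_t\}$ and $k=t+4$.
The \emph{block} of $v\in V$ is the word $B_v=(V\setminus N[v])\;q\;N[v]$.
Take the disjoint paths
\[
P_0=V\,q\,p\,p\,V
\qquad\text{and}\qquad
P_j=B_{v_1}\cdots B_{v_n}\,\underbrace{y_j\cdots y_j}_{n+1}\quad(1\le j\le t).
\]
The root $r$ is the first vertex of $P_0$, which votes for $v_1$.
Form $G$ by joining $r$ to the first vertex of each of $P_1,\dots,P_t$.
\end{definition}

A complete block gives one vote to every candidate in $V\cup\{q\}$, and the candidates following $q$ in $B_v$ are exactly those in $N[v]$.
This yields the next observation.

\begin{observation}\label{obs:prefix}
Let $u\in V$ and $1\le j\le t$.
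A prefix of $P_j$ has more votes for $q$ than for $u$ only if it ends in a block $B_v$ with $u\in N[v]$.
In the prefix ending at the $q$ of $B_v$, candidate $q$ is one vote ahead of $u$ if $u\in N[v]$, and tied with $u$ otherwise.
\end{observation}

\begin{theorem}[{\cite[Theorem~4.3]{fraser2023}}]\label{thm:leaves}
Parameterized by $k+\ell$, \uwgm{} is W[2]-hard on subdivided stars with $\ell$ leaves.
\end{theorem}

\begin{proof}
Definition~\ref{def:leaves} produces a subdivided star in polynomial time, with $k=t+4$ and $\ell=t+1$.
Again we show that the two instances are equivalent.

First, let $\{x_1,\dots,x_t\}$ be a dominating set.
Cut $P_0$ into the four pieces $Vq$, $p$, $p$, and $V$, and cut each other $P_j$ just after the $q$ of $B_{x_j}$.
This leaves $k$ districts.
By Observation~\ref{obs:prefix}, $q$ wins the root district.
Each $y_j$ wins the detached part of $P_j$, by $n+1$ votes to at most $n$.
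The candidates in $V$ lead only the last piece of $P_0$.
So $p$ wins two districts and each rival leads one.

Conversely, take a satisfying district-partition with $k$ districts, and let $R$ be its root district.
Since $p$ has only two voters, Observation~\ref{obs:two} forces each to be a district by itself, and no rival may lead two districts.
The final copy of $V$ in $P_0$ is then a union of districts.
Its votes are distinct, so every $u\in V$ leads one of these districts and hence does not lead $R$.
No $y_j$ leads $R$ either.
Otherwise $R$ would contain $r$ and all blocks of $P_j$, so $v_1$ would have at least $n+1$ votes and would lead $R$ too.
As $p$ has no votes in $R$, it follows that $q$ wins $R$.

Now $R$ consists of a prefix of $Vq$ and a possibly empty prefix of each of $P_1,\dots,P_t$.
Let $X$ be the set of all $v$ such that one of the latter $t$ prefixes ends in $B_v$, so that $|X|\le t$.
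Each $u\in V$ has fewer votes than $q$ in $R$, but not in the prefix of $Vq$.
It therefore has fewer votes than $q$ in one of the other prefixes, and by Observation~\ref{obs:prefix} it is dominated by a member of $X$.
\end{proof}

\section{Conclusion}

We reproved both hardness theorems of Fraser et al.~\cite{fraser2023}, with unit weights and with the same graph classes and parameters.
On trees of depth two, the reduction is little more than the closed neighborhoods of $H$ and their complements drawn as stars.
No adversary needs to be built, because any undominated vertex already acts as one.
Both reductions use an unbounded number of candidates.
This cannot be avoided unless $\mathrm{FPT}=\mathrm{W}[2]$, since the unit weight problem on trees is solvable in polynomial time for any fixed number of candidates~\cite{ito2021}.

\end{document}
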